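\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\mw}{mw}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Exceptional Bohnenblust--Hille Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

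\begin{document}

\begin{abstract}
For complex $m$-homogeneous polynomials in $n\sim m$ variables, Pellegrino
and Teixeira showed that the Bohnenblust--Hille ratio is typically
$2\sqrt2/\sqrt{m\log m}$, while its maximum tends to $2$. We measure the
exceptional set that accounts for the difference. If $N$ is the number of
monomials and $1.4306\ldots\le t<2$, the ratio exceeds $t$ on a proportion
\[
 \left(\frac{2\sqrt2+o(1)}{\sqrt{m\log m}}\Bigl(\frac1t-\frac12\Bigr)\right)^{2N}
\]
of the coefficient sphere. This expression is a lower bound for every
$0<t<2$, and a construction with nonconstant modulus beats it when $t<1/2$.
If $n\to\infty$ and $n/m\to0$, we find the corresponding constant for every
$0<t<1$; it has a phase transition at $t=0.7153\ldots$. Uniformly in $n\ge2$,
we also obtain the asymptotics of the $2N$th root of the tail at thresholds
tending to zero, and the double-logarithmic rate of deviations by a fixed
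factor above the typical value.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In 1931 Bohnenblust and Hille \cite{BH} settled a question of Bohr on the gap
between uniform and absolute convergence of Dirichlet series. The inequality
they proved for this purpose concerns a complex $m$-homogeneous polynomial
$P(z)=\sum_{|\alpha|=m}c_\alpha z^\alpha$ in $n$ variables. It says that
\[
 R_m(P):=\frac{\|(c_\alpha)\|_{q_m}}{\|P\|_\infty},
 \qquad q_m:=\frac{2m}{m+1},
\]
is bounded in terms of $m$ alone, the supremum being taken on the unit
polydisc. The known bounds have since become exponential \cite{DFOOS},
subexponential \cite{BPS} and polynomial \cite{PTgrowth} in $m$. Each of these
steps sharpened the asymptotics of the multidimensional Bohr radius.

Pellegrino and Teixeira \cite{PTtypical} began the study of $R_m$ as a random
variable on the Euclidean sphere of coefficients; see \cite{PTrigid} for a
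related deterministic problem. On the full polynomial space they found its
typical size, and the exact rate of deviations \emph{below} that size,
uniformly in $n$. In the critical regime $n/m\to1$ the typical size is
$2\sqrt2/\sqrt{m\log m}$ \cite[Theorem~E]{PTtypical}, whereas the maximum
tends to $2$ \cite[Theorem~B]{PTgrowth}. They point out that the optimal
constant may be decided by a very small part of the sphere. In this regime,
\cite[Lemma~3.4]{PTtypical} bounds the measure of $\{R_m>t\}$ by $2e^{-c_tN}$,
where $N$ is the number of monomials. No lower bound is given there.

We study the deviations \emph{above} the typical size. In the critical regime
the measure of $\{R_m>t\}$ is $(m\log m)^{-N}e^{O(N)}$ for every fixed
$0<t<2$, and for $t\ge1.4306\ldots$ we determine the factor $e^{O(N)}$ up to
$e^{o(N)}$ (Theorem~\ref{thm:critical}).

The lower bounds come from one construction. Take a polynomial $F$ of
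supremum norm at most one whose coefficient norm is large, and add Gaussian
noise conditioned to stay below $1-|F|$ on the torus. For thresholds close to
the maximum, an $F$ of nearly constant modulus is optimal. For small
thresholds it is better to let $|F|$ vary, so that the noise has more room on
part of the torus. When $n\to\infty$ and $n=o(m)$, we locate the change
exactly (Theorem~\ref{thm:subcritical}). Theorems~\ref{thm:small}
and~\ref{thm:loglog} treat thresholds tending to zero, in all dimensions.

The matching upper bounds rest on a local volume estimate. Near a point $F$,
the volume radius of the unit ball of the supremum norm is controlled, with a
sharp constant, by the geometric mean of $1-|F|$
(Proposition~\ref{prop:local}). Volumes of entire unit balls of polynomial
spaces and of related bodies were estimated by Kashin and Temlyakov \cite{KT},
Barvinok and Blekherman \cite{BB}, and Defant and Prengel \cite{DP}. Here we
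need the volume of the far smaller part of the ball on which the $L^2$ norm is
of order one. The use of \v Sid\'ak's inequality to bound volumes from below
is due to Gluskin \cite{Gluskin}, and its combination with chaining to
Talagrand \cite{TalBalls}. Other borrowed ideas are credited where they occur.

For the precise statements, let $m,n\ge2$ and put
\begin{gather*}
 N=N_{m,n}:=\binom{m+n-1}{m},\qquad \nu:=N^{1/(2m)},\\
 H:=\frac{n-1}2\log\Bigl(m+\frac{m^2}n\Bigr),\qquad
 L:=\frac n2\log\min\{m,n\}.
\end{gather*}
One always has $R_m\le\nu$, and the typical value of $R_m$ is $\nu/\sqrt H$
\cite[Lemma~3.1 and Theorem~C]{PTtypical}. Let $\mu_{m,n}$ be normalized
surface measure on the unit sphere of the coefficient space $\CC^N$, and write
\[
 \Theta_{m,n}(t):=\mu_{m,n}\{R_m>t\}^{1/(2N)}.
\]
Let $a_*=0.7153\ldots$ be the unique solution in $(0,1)$ of
$a+2(1-a)\log(1-a)=0$, and define
\[
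 \Psi(a):=\begin{cases}
 e^{-c_*a^2},&0\le a\le a_*,\\
 1-a,&a_*\le a<1,
 \end{cases}
 \qquad c_*:=\frac1{2a_*(1-a_*)}=2.4554\ldots.
\]
All limits are taken as $m\to\infty$.

\begin{mainthm}[The critical regime]\label{thm:critical}
Let $n_m/m\to1$, fix $0<t<2$, and put
$\theta_m:=\sqrt{m\log m}\;\Theta_{m,n_m}(t)$.
\begin{enumerate}
\item If $t\ge2a_*=1.4306\ldots$, then
\[
 \theta_m\longrightarrow2\sqrt2\Bigl(\frac1t-\frac12\Bigr).
\]
\item For every $0<t<2$,
\[
 2\sqrt2\Bigl(\frac1t-\frac12\Bigr)\le\liminf\theta_m
 \le\limsup\theta_m\le\frac{2\sqrt2\,\Psi(t/2)}t.
\]
\item If $t<1/2$, the first inequality in \textup{(ii)} is strict.
\end{enumerate}
\end{mainthm}

We do not identify the limit for $t<2a_*$, nor prove that it exists. The two
bounds in (ii) differ by a factor smaller than $1.15$. With fewer variables,
the upper bound is attained at every level.

\begin{mainthm}[The phase transition]\label{thm:subcritical}
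Let $n=n_m\to\infty$.
\begin{enumerate}
\item For every fixed $0<a<1$,
\[
 \limsup\sqrt L\;\Theta_{m,n}(a\nu)\le\frac{\Psi(a)}a.
\]
\item If also $n/m\to0$, so that $\nu\to1$, then for every fixed $0<t<1$,
\[
 \sqrt{n\log n}\;\Theta_{m,n}(t)\longrightarrow\frac{\sqrt2\,\Psi(t)}t.
\]
\end{enumerate}
\end{mainthm}

For vanishing thresholds no relation between $m$ and $n$ is needed.

\begin{mainthm}\label{thm:small}
Let $t_m>0$ and $t_m\to0$. Uniformly for $n\ge2$,
\[
 \Theta_{m,n}(t_m)=(1+o(1))\min\Bigl\{1,\frac{\nu}{t_m\sqrt L}\Bigr\}.
\]
\end{mainthm}

Thus decay exponential in $N$ begins at $\nu/\sqrt L$, which can be much
larger than the typical value. The last theorem sees deviations at slower
speeds. It is the upper-tail counterpart of \cite[Theorem~C(ii)]{PTtypical}.

\begin{mainthm}\label{thm:loglog}
Fix $y>1$. Uniformly for $n\ge2$,
\[
 \log\log\frac1{\mu_{m,n}\{R_m>y\nu/\sqrt H\}}
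 =(1+o(1))\min\bigl\{(1-y^{-2})H,\ \log N\bigr\}.
\]
\end{mainthm}

\begin{center}
\textbf{Proof architecture}\par\medskip
\begin{tabular}{lll}
\toprule
Result&Lower bound on the measure&Upper bound on the measure\\
\midrule
Theorems~\ref{thm:critical}, \ref{thm:subcritical}
 &Modulation (Proposition~\ref{prop:construction})
 &Local volumes (Propositions~\ref{prop:local}, \ref{prop:upper})\\
Theorem~\ref{thm:small}
 &Unitary chains (Lemmas~\ref{lem:noise}, \ref{lem:chain})
 &Mean width \eqref{eq:width}\\
Theorem~\ref{thm:loglog}
 &Chaining (Lemma~\ref{lem:envelope})
 &Peaks and transport (Proposition~\ref{prop:peaks})\\
\bottomrule
\end{tabular}
\end{center}

\section{Notation and preliminaries}

Throughout, $n=n_m\ge2$ is a sequence. An assertion holds uniformly in $n$
exactly when it holds for every such sequence, and in proving it we may pass
to subsequences. We abbreviate
\[
 q:=q_m,\qquad d:=n-1,\qquad p:=\min\{m,n\},\qquad \Theta:=\Theta_{m,n},
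\]
and write $\cM_{m,n}:=\{\alpha\in\mathbb N_0^n:|\alpha|=m\}$. The letters
$c,C$ denote positive absolute constants, unless a subscript indicates a
dependence. Integrals over tori refer to normalized Haar measure $m_n$.

The scales are related by
\begin{equation}\label{eq:scales}
 H=\log N+L+O(n),\qquad \frac n4\log m\le H\le n\log m,\qquad
 \nu^2\le e\Bigl(1+\frac nm\Bigr).
\end{equation}
For the first relation, if $n\le m$ then $\log N=d\log(m/n)+O(n)$ and
$H=d\log m-\frac d2\log n+O(n)$. If $n\ge m$, then $N\le4^n$ and
$H=\frac d2\log m+O(n)$. The other relations are immediate. By Stirling's
formula,
\begin{equation}\label{eq:nu-limit}
 \nu^2\longrightarrow(1+\lambda)^{1+\lambda}\lambda^{-\lambda}
 \qquad\text{if }n/m\to\lambda\in[0,\infty),
\end{equation}
where $0^0=1$.

Let $\cP\subset L^2(\TT^n)$ be the space of $m$-homogeneous polynomials, and
let $\Pi$ be the orthogonal projection onto it. Note that $\Pi1=0$. The $L^2$
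norm on $\cP$ is the Euclidean norm of the coefficients. If $\|P\|_{\ell_q}$
denotes their $\ell_q$ norm, then
\begin{equation}\label{eq:norms}
 \|P\|_2\le\|P\|_{\ell_q}\le\nu\|P\|_2,\qquad
 \|P\|_2\le\|P\|_\infty\le\sqrt N\|P\|_2.
\end{equation}
Put $\cB:=\{P\in\cP:\|P\|_\infty\le1\}$. The volume radius $\vr(\cA)$ of a
bounded Borel set $\cA\subset\cP$ is the radius of the Euclidean ball with the
same $2N$-dimensional volume. A complex linear map $T$ multiplies it by
$|\det T|^{1/N}$.

\begin{lemma}\label{lem:cones}
Let $t>0$.
\begin{enumerate}
\item If $R_m(P)>t$ and $\|P\|_2\le\rho$ for all $P\in\cA$, then
$\Theta(t)\ge\vr(\cA)/\rho$.
\item If $0\le b<t/\nu$, then
\[
 \Theta(t)\bigl((t/\nu)^{2N}-b^{2N}\bigr)^{1/(2N)}
 \le\vr\{P\in\cB:\|P\|_2\ge b\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The cone $\{R_m>t\}$ occupies the proportion $\Theta(t)^{2N}$ of every
centered Euclidean ball or shell. This gives (i). By \eqref{eq:norms}, a point
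of this cone with $\|P\|_2\le t/\nu$ belongs to $\cB$, which gives (ii).
\end{proof}

For a bounded measurable $f$ on $\TT^n$, let $T_f$ be the Toeplitz operator
$P\mapsto\Pi(fP)$ on $\cP$. If $f$ is real and $\inf f>0$, then $T_f$ is
positive definite and
\begin{equation}\label{eq:berezin}
 \frac1N\log\det T_f\ge\int\log f.
\end{equation}
This is a case of the Berezin--Lieb inequality \cite{Berezin,Lieb}. Indeed,
for an orthonormal eigenbasis $(e_i)$, Jensen's inequality gives
$\log\int f|e_i|^2\ge\int|e_i|^2\log f$, and $\sum_i|e_i|^2\equiv N$ on
$\TT^n$.

Let $(g_\alpha)$ be independent standard complex Gaussian variables, so that
$\E|g_\alpha|^2=1$, and put
\[
 G(z):=\frac1{\sqrt N}\sum_{|\alpha|=m}g_\alpha z^\alpha,\qquad
 K(z):=\frac1N\sum_{|\alpha|=m}z^\alpha.
\]
Then $\E\,G(z)\overline{G(z')}=K(z\overline{z'})$. The direction of $G$ has
law $\mu_{m,n}$ and is independent of $\|G\|_2$. Fix $\varepsilon>0$ and let
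$F\in\cP$. For large $m$, outside an event of probability at most
$e^{-c_\varepsilon N}$,
\begin{equation}\label{eq:bulk}
 \bigl|\|G\|_2-1\bigr|\le\varepsilon,\qquad
 \|G\|_{\ell_q}\ge(1-\varepsilon)\nu,\qquad
 |\langle G,F\rangle|\le\varepsilon\|F\|_2.
\end{equation}
The first two bounds follow from Bernstein's inequality for the uniformly
subexponential variables $|g_\alpha|^2$ and $|g_\alpha|^q$, because
$\E|g_\alpha|^q\to1$. The third is the tail bound for one Gaussian variable.

For compact $\cA\subset\cP$ put
$\mw(\cA):=\E\sup_{P\in\cA}\re\langle P,G\rangle$. We use four classical
inequalities, stated in our normalization.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Urysohn} \cite{Pisier}: $\vr(\cA)\le\mw(\cA)/\E\|G\|_2$. Here
$\E\|G\|_2\to1$.
\item \emph{Sudakov} \cite{Pisier}: a subset of $\cA$ that is
$\delta$-separated in $L^2$ has at most $\exp(CN\mw(\cA)^2/\delta^2)$ points.
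\item \emph{\v Sid\'ak} \cite{Sidak}: for a countable, centered, jointly
Gaussian real family $(Y_i)$ and numbers $s_i\ge0$, one has
$\Prob\{|Y_i|\le s_i\text{ for all }i\}\ge\prod_i\Prob\{|Y_i|\le s_i\}$.
\item \emph{Talagrand} \cite{TalTransport}: if $\Prob\{G\in\cA\}=\gamma_0>0$,
then $G$ can be coupled with a random element $G'$ of $\cA$ so that
$\E\|G-G'\|_2^2\le N^{-1}\log(1/\gamma_0)$.
\end{itemize}

\section{Gaussian and volume estimates}

\subsection{Noise below an envelope}

For a linear operator $T$ on $\cP$, set $b_T(z):=(\E|TG(z)|^2)^{1/2}$. Thus
$b_T\le\|T\|$ and $b_I\equiv1$.

\begin{lemma}\label{lem:envelope}
If $0<\delta\le1$ and $u\ge\sqrt n$, then
\[
 \Prob\bigl\{|TG|\le u\,(b_T+\delta\|T\|)\text{ on }\TT^n\bigr\}
 \ge\exp\bigl(-(C/\delta)^ne^{H-u^2}\bigr).
\]
\end{lemma}

\begin{proof}
For $z\in\TT^n$, let $k_z\in\cP$ be the unit vector with coefficients
$\overline{z^\alpha}/\sqrt N$. Then $P(z)=\sqrt N\langle P,k_z\rangle$ and
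$b_T(z)=\|T^*k_z\|_2$. By homogeneity, $V:=\{k_z:z\in\TT^n\}$ consists of all
unimodular multiples of the vectors with coefficients
\[
 \frac1{\sqrt N}\exp\Bigl(-i\sum_{j\le d}(\alpha_j-m/n)\vartheta_j\Bigr),
 \qquad\vartheta\in[0,2\pi]^d.
\]
A uniform element of $\cM_{m,n}$ has mean $(m/n,\ldots,m/n)$ and covariance at
most $\frac{m(m+n)}{n(n+1)}I$ \cite[Lemma~6.1]{PTtypical}. Hence this
parametrization is $\sqrt{m+m^2/n}$-Lipschitz for the maximum norm of
$\vartheta$. It follows that, for $0<\eta\le1$, the set $V$ contains an
$\eta$-net with at most $(C/\eta)^ne^H$ points.

For $j\ge0$, take such a net $V_j$ with $\eta=\delta_j:=2^{-j}\delta/6$. For
$j\ge1$ and $x\in V_j$, choose $x^-\in V_{j-1}$ within distance $\delta_{j-1}$
of $x$. The variable $Y(x):=\sqrt N\re\langle TG,x\rangle$ is centered
Gaussian with variance $\|T^*x\|_2^2/2$. Impose the conditions
\[
 |Y(x)|\le u\|T^*x\|_2\quad(x\in V_0),\qquad
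 |Y(x-x^-)|\le u\sqrt{j+1}\,\delta_{j-1}\|T\|\quad(x\in V_j,\ j\ge1).
\]
A condition of level $j$ fails with probability at most $e^{-(j+1)u^2}<1/2$.
Since $u^2\ge n$, these probabilities have sum at most
\[
 (C/\delta)^ne^{H-u^2}\sum_{j\ge0}(2/e)^{jn}.
\]
By \v Sid\'ak's inequality and the bound $1-s\ge e^{-2s}$ on $[0,1/2]$, all
the conditions hold with at least the asserted probability.

Suppose that they hold. A point $x$ of one of the nets lies within
$2\delta_0$ of its ancestor $x_0\in V_0$. Since
$\sum_{j\ge1}2^{1-j}\sqrt{j+1}\le4$,
\[
 |Y(x)|\le u\|T^*x_0\|_2+4u\delta_0\|T\|
 \le u\bigl(\|T^*x\|_2+\delta\|T\|\bigr).
\]
This extends to $V$ by continuity. Apply it to all unimodular multiples of
$k_z$ to bound $|TG(z)|$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $n\to\infty$ and fix $\varepsilon>0$. Let $F=F_m\in\cP$, and let $T=T_m$
be operators with uniformly bounded norms. There are compact sets
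$\cE=-\cE\subset\cP$ with $\vr(\cE)\ge1-o(1)$ such that every $Q\in\cE$
satisfies \eqref{eq:bulk}, with $Q$ in place of $G$, and
\[
 |TQ|\le(b_T+\varepsilon)\sqrt L\quad\text{on }\TT^n.
\]
\end{lemma}

\begin{proof}
Let $\cE$ be the set defined by these conditions. Apply
Lemma~\ref{lem:envelope} with a small fixed $\delta$ and
$u=(1+\delta)\sqrt L$. By \eqref{eq:scales} and $n=o(L)$, we have
$(C/\delta)^ne^{H-u^2}=o(N)$. Together with \eqref{eq:bulk}, this gives
$\Prob\{G\in\cE\}=e^{-o(N)}$.

For fixed $0<\eta<1$, the part of $\cE$ where $\|Q\|_2\ge1-\eta$ still has
probability $e^{-o(N)}$. There the density of $G$ is at most
$(N/\pi)^Ne^{-N(1-\eta)^2}$. The Euclidean unit ball has volume
$\pi^N/N!\le(\pi e/N)^N$. Therefore $\vr(\cE)^{2N}\ge e^{-2\eta N-o(N)}$, and
$\eta$ is arbitrary.
\end{proof}

\subsection{The covariance kernel}

Let $\pi_k$ be the largest atom of the sum of $k$ independent uniform elements
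of $\cM_{m,n}$. The coefficients of $K^k$ form the law of this sum, so
\begin{equation}\label{eq:atoms}
 \int|K|^2=\frac1N,\qquad\int|K|^{2k}\le\pi_k.
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $n\to\infty$ and fix $M\ge1$. For large $m$,
\begin{enumerate}
\item $N\pi_2\le n^{-30}$;
\item $N\,m_n\{|K|>p^{-4}\}\le e^{-(1-o(1))L}$;
\item $\displaystyle N\int_{\{|K|\le p^{-4}\}}|K|^3e^{ML|K|}\le n^{-10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An element of $\cM_{m,n}$ is determined by its first $d$ coordinates. With
$r:=m/(m+d)$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
 \frac1N\le C\sqrt p\,(1-r)^dr^m.
\end{equation}

(i) Put $s:=m/d$. A multiindex $\gamma$ of degree $2m$ has at most
$\prod_{j\le d}(1+\gamma_j)\le(1+2s)^d$ representations as an ordered sum of
two elements of $\cM_{m,n}$. By \eqref{eq:stirling},
\[
 N\pi_2\le C\sqrt p\,e^{-d\Delta(s)},\qquad
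 \Delta(s):=(1+s)\log(1+s)-s\log s-\log(1+2s).
\]
We have $\Delta(s)=\int_0^1\log(1+s/x)\,dx-\log(1+2s)>0$, because the
integrand is strictly convex. Also $\Delta(s)\sim s\log(1/s)$ as $s\to0$, and
$\Delta(s)\to1-\log2$ as $s\to\infty$. Hence
\[
 d\Delta(s)\ge c\min\{m,d\}\log(2+d/m).
\]
For large $m$ this is at least $c\sqrt n$ if $n\le m^2$, and at least
$cm\log n$ if $n>m^2$. In both cases (i) follows.

(ii) By \eqref{eq:stirling}, the law of the first $d$ coordinates of a uniform
element of $\cM_{m,n}$ is pointwise at most $C\sqrt p$ times the product of
$d$ geometric laws $j\mapsto(1-r)r^j$. For $k\ge2$, Fourier inversion bounds
every atom of a sum of $k$ such geometric variables by
\[
 \frac1{2\pi}\int_{-\pi}^{\pi}
 \Bigl(1+\frac{4r}{(1-r)^2}\sin^2\frac x2\Bigr)^{-k/2}dx
 \le\frac{C(1-r)}{\sqrt{kr}}=\frac{Cd}{\sqrt{km(m+d)}}.
\]
Since $N\le(e(m+d)/d)^d$ and $(m+d)/m\le2n/p$, we obtain
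\[
 N\pi_k\le(C\sqrt p)^k\Bigl(\frac{Cn}{kp}\Bigr)^{d/2}.
\]
Choose $k:=\lceil n/\log p\rceil$. Markov's inequality and \eqref{eq:atoms}
give
\[
 N\,m_n\{|K|>p^{-4}\}\le p^{8k}N\pi_k\le\exp\bigl(-L+O(n\log\log p)\bigr).
\]

(iii) By Cauchy--Schwarz, \eqref{eq:atoms} and (i), the set where $ML|K|\le1$
contributes at most $e(N\pi_2)^{1/2}\le en^{-15}$. If $n\le m^3$, then
$MLp^{-4}\le1$ for large $m$, and nothing remains.

Let $n>m^3$, so that $p=m$. For an integer $1\le j\le MLm^{-4}$, put
$x_j:=2jm/n$. For large $m$,
\[
 x_j\le m^{-2},\qquad \frac{ML}j=\frac{Mm\log m}{x_j}\le x_j^{-2}.
\]
We use the inequality $\|P\|_{2k}\le k^{m/2}\|P\|_2$, valid for $P\in\cP$ and
positive integers $k$ \cite[Lemma~3.2]{PTtypical}. With $k=2j$ and
$N\ge(n/m)^m$, it yields
\[
 N\int|K|^{2k}\le k^m\Bigl(\frac{k^m}N\Bigr)^{k-1}
 \le(2x_j)^{m(k-1)}\le(2x_j)^{mj}.
\]
By Markov's inequality, the set where $j<ML|K|\le j+1$ contributes at most
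\[
 e^{j+1}x_j^{-8j}(2x_j)^{mj}\le x_j^{mj/2}
\]
for large $m$. Finally $x_j^j\le jx_1m^{-2(j-1)}\le2^{1-j}x_1$ and
$x_1\le n^{-1/2}$. These contributions therefore have sum at most $2n^{-m/4}$.
\end{proof}

\subsection{Recovering a Gaussian polynomial from its peaks}

Let $\varphi$ be the standard real Gaussian density. Given $u\ge1$ and a
measurable function $\omega:\TT^n\to\TT$, put
\begin{equation}\label{eq:W}
 v:=\sqrt2\,u,\qquad X:=\sqrt2\re(\overline\omega G),\qquad
 W:=\frac{\sqrt2}{\varphi(v)}\mathbf 1_{\{X>v\}}.
\end{equation}
Each $X(z)$ is standard Gaussian, and $\Prob\{X(z)>v\}\le\varphi(v)/v$. Thus,
at every point of the torus,
\begin{equation}\label{eq:W-moments}
 w_u:=\E W\le\frac1u,\qquad
 \E\bigl[W\re(\overline\omega G)\bigr]=1,\qquad \E W^2\le Ce^{u^2}.
\end{equation}
The next result says that, for $u$ somewhat below $\sqrt L$, one can recover
$G$ from its peaks in a prescribed direction $\omega$. The splitting of a
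function of a Gaussian field into a linear part and an uncorrelated remainder
goes back to Bussgang \cite{Bussgang}. The freedom to prescribe $\omega$ comes
from Lemma~\ref{lem:kernel}(i), which says that $\cM_{m,n}$ is far from being
centrally symmetric.

\begin{proposition}\label{prop:peaks}
Let $n\to\infty$ and fix $M\ge1$. For large $m$, all $1\le u\le\sqrt{ML}$, all
$\omega$ and all bounded measurable $f$, the random polynomial
\[
 Z_f:=\Pi\bigl[f\omega(W-w_u)\bigr]-T_fG
\]
satisfies
\[
 \E\|Z_f\|_2^2\le\|f\|_\infty^2\bigl(n^{-4}+e^{u^2-(1-o(1))L}\bigr).
\]
The term $o(1)$ is independent of $u$, $\omega$ and $f$.
\end{proposition}

\begin{proof}
Assume $\|f\|_\infty=1$. Define
$\psi(x):=\varphi(v)^{-1}\mathbf 1_{\{x>v\}}-w_u/\sqrt2-x$. This function is
orthogonal to $1$ and $x$ in Gaussian $L^2$. Since
$\sqrt2\,\omega X=G+\omega^2\overline G$,
\[
 Z_f=\Pi\bigl[f\omega^2\overline G\bigr]+\sqrt2\,\Pi\bigl[f\omega\psi(X)\bigr].
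\]
For the first term, Parseval's identity gives
\begin{equation}\label{eq:hankel}
 \E\bigl\|\Pi[f\omega^2\overline G]\bigr\|_2^2
 =\frac1N\sum_{\alpha,\beta\in\cM_{m,n}}
 \bigl|\widehat{f\omega^2}(\alpha+\beta)\bigr|^2\le N\pi_2\le n^{-30}.
\end{equation}

For standard Gaussians $X_1,X_2$ with correlation $\rho$, let
$\Gamma(\rho):=\E\psi(X_1)\psi(X_2)$. The Hermite expansion shows that
$\Gamma$ is a power series with nonnegative coefficients. By Plackett's
identity \cite{Plackett}, the derivative of $\Prob\{X_1>v,X_2>v\}$ with
respect to $\rho$ is the joint density at $(v,v)$. Hence, for $0\le\rho\le1$,
\[
 \Gamma(\rho)=\int_0^\rho\Bigl(\frac{e^{v^2s/(1+s)}}{\sqrt{1-s^2}}-1\Bigr)ds
 \le(v^2+1)e^{v^2\rho/(1+\rho)}\int_0^\rho\frac{s\,ds}{\sqrt{1-s^2}}.
\]
Here we used $e^x-1\le xe^x$ and $1-\sqrt{1-s^2}\le s$. The last integral is
at most $\rho^2$.

The correlation of $X(z)$ and $X(z')$ has modulus at most
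$|K(z\overline{z'})|$, and $\Pi$ has integral kernel $NK(z\overline{z'})$.
Consequently,
\[
 \E\bigl\|\Pi[f\omega\psi(X)]\bigr\|_2^2\le N\int|K|\,\Gamma(|K|)
 \le3ML\cdot N\int|K|^3\exp\Bigl(\frac{2u^2|K|}{1+|K|}\Bigr).
\]
The exponent is at most $\min\{2ML|K|,u^2\}$. By
Lemma~\ref{lem:kernel}(ii) and (iii), the latter with $2M$ in place of $M$,
the right side is at most $3ML(n^{-10}+e^{u^2-(1-o(1))L})$. Combine this with
\eqref{eq:hankel} and $L\le n^2$.
\end{proof}

\subsection{Local volumes}

Assume $n\to\infty$ in this subsection. If $u=(1-\varepsilon)\sqrt L$ with
$0<\varepsilon<1$ fixed, Proposition~\ref{prop:peaks} gives
\begin{equation}\label{eq:error}
 \E\|Z_f\|_2=o(L^{-1/2})\,\|f\|_\infty,
\end{equation}
uniformly in $f$ and $\omega$. For $f=\omega=1$ we have $G=\Pi W-Z_1$, so
$\re\langle P,G\rangle\le\int W+\|Z_1\|_2$ for all $P\in\cB$. Taking
expectations and letting $\varepsilon\downarrow0$, we get
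\begin{equation}\label{eq:width}
 \mw(\cB)\le\frac{1+o(1)}{\sqrt L}.
\end{equation}
We now localize this estimate by adapting $f$ and $\omega$ to a point of $\cB$.

\begin{proposition}\label{prop:local}
Let $n\to\infty$ and fix $0<\eta<1$. Uniformly for $F\in\cB$,
\[
 \vr\{P\in\cB:\|P-F\|_2\le\eta^2\}
 \le\frac{1+\eta+o(1)}{\sqrt L}\exp\int\log(1+\eta-|F|).
\]
\end{proposition}

\begin{proof}
Call the set on the left $\cA$. Take $u=(1-\varepsilon)\sqrt L$ and
\[
 f:=\frac1{1+\eta-|F|}\le\frac1\eta,\qquad\omega:=\frac F{|F|},
\]
with $\omega=1$ where $F=0$. For $P\in\cA$, the function
$h:=f\re(\overline\omega(P-F))$ satisfies
\[
 h\le f\,(1-|F|)\le1,\qquad\int|h|\le\frac{\|P-F\|_2}\eta\le\eta.
\]
Since $T_f$ is self-adjoint and $W\ge0$,
\begin{align*}
 \re\langle T_f(P-F),G\rangle
 &=\int hW-w_u\int h-\re\langle P-F,Z_f\rangle\\
 &\le\int W+\eta w_u+\|Z_f\|_2.
\end{align*}
The last expression does not depend on $P$. By \eqref{eq:W-moments} and
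\eqref{eq:error}, its expectation is at most $(1+\eta)/u+o(L^{-1/2})$. As
$\varepsilon$ is arbitrary, Urysohn's inequality gives
\[
 (\det T_f)^{1/N}\vr(\cA)=\vr\bigl(T_f(\cA-F)\bigr)
 \le\frac{1+\eta+o(1)}{\sqrt L}.
\]
Now apply \eqref{eq:berezin}.
\end{proof}

The function $\Psi$ appears when the geometric mean is maximized over $|F|$.

\begin{lemma}\label{lem:Psi}
The function $\Psi$ is continuous and decreasing. Every measurable
$h:\TT^n\to[0,1)$ satisfies $\exp\int\log(1-h)\le\Psi(\|h\|_2)$.
\end{lemma}

\begin{proof}
Let $\chi(s):=\log(1-\sqrt s)$. Then $\chi'(a^2)=-1/(2a(1-a))$, so $\chi$ is
concave on $[1/4,1)$. The function
\[
 \chi(a^2)-a^2\chi'(a^2)=\log(1-a)+\frac a{2(1-a)}
\]
vanishes at $0$, has derivative $(2a-1)/(2(1-a)^2)$, and tends to $+\infty$ at
$1$. It therefore has exactly one zero $a_*$ in $(0,1)$, with $a_*>1/2$, and
it changes sign there from negative to positive. Thus $\chi(s)/s$ is maximal
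at $a_*^2$, where it equals $\chi'(a_*^2)=-c_*$. It follows that
$s\mapsto\log\Psi(\sqrt s)$ is a continuous, decreasing and concave majorant
of $\chi$. Apply Jensen's inequality to $h^2$.
\end{proof}

\begin{proposition}\label{prop:upper}
If $n\to\infty$ and $t_m/\nu\to a\in(0,1)$, then
$\limsup\sqrt L\,\Theta(t_m)\le\Psi(a)/a$.
\end{proposition}

\begin{proof}
Fix $0<b<a$ and $0<\eta<1$. Choose a maximal $\eta^2$-separated subset of
$\cB_b:=\{P\in\cB:\|P\|_2\ge b\}$. By Sudakov's inequality and
\eqref{eq:width}, it has at most $\exp(C\eta^{-4}N/L)=e^{o(N)}$ points. For
each of its points $F$, Lemma~\ref{lem:Psi} applied to $|F|/(1+\eta)$ gives
\[
 \exp\int\log(1+\eta-|F|)\le(1+\eta)\Psi\Bigl(\frac b{1+\eta}\Bigr).
\]
The corresponding sets in Proposition~\ref{prop:local} cover $\cB_b$. Adding
their volumes and letting $\eta\downarrow0$, we obtain
$\limsup\sqrt L\vr(\cB_b)\le\Psi(b)$. By Lemma~\ref{lem:cones}(ii),
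$\limsup\sqrt L\,\Theta(t_m)\le\Psi(b)/a$. Let $b\uparrow a$.
\end{proof}

\section{The modulated construction}

We regard a trigonometric polynomial $f(\zeta)=\sum_j\widehat f(j)\zeta^j$ as
a function on $\TT^n$ through $\zeta=z_1\overline{z_2}$. For $0<r\le1$, write
$f_r(\zeta):=\sum_jr^{|j|}\widehat f(j)\zeta^j$.

\begin{proposition}\label{prop:construction}
Let $n\to\infty$ and $n/m\to\lambda\in\{0,1\}$, and put $r:=1/(1+\lambda)$.
Let $f$ be a fixed, strictly positive trigonometric polynomial with $f_r<1$ on
$\TT$. If $t_m/\nu\to a$, where $0<a<\|1-\sqrt{f_r}\|_2$, then
\[
 \liminf\sqrt L\,\Theta(t_m)\ge\frac1a\liminf(\det T_f)^{1/(2N)}.
\]
\end{proposition}

\begin{proof}
We first choose the noise. Put $T:=T_f^{1/2}$, so that
$\|T\|^2\le\|f\|_\infty$. There are $N_{m-|j|,n}$ pairs in $\cM_{m,n}$ with
difference $(j,-j,0,\ldots,0)$. With $k_z$ as in the proof of
Lemma~\ref{lem:envelope}, we get
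\begin{equation}\label{eq:variance}
 b_T(z)^2=\int f|k_z|^2
 =\sum_j\frac{N_{m-|j|,n}}{N_{m,n}}\widehat f(j)\zeta^j
 \longrightarrow f_r(\zeta)
\end{equation}
uniformly on the torus.

Next we choose the center. Let $h:=1-\sqrt{f_r}>0$ and $a<a'<\|h\|_2$. There
is a polynomial $A$ in one variable, of some degree $k$, with $\|A\|_2=a'$ and
$|A|<h$ on $\TT$. To find it, approximate $a'h/\|h\|_2$ uniformly by a
trigonometric polynomial, normalize, and multiply by a power of $\zeta$.

There are also $(m-k)$-homogeneous polynomials $B$ in $z_3,\ldots,z_n$ with
\[
 \|B\|_\infty\le1,\qquad\|B\|_{\ell_q}\ge(1-o(1))\nu.
\]
If $\lambda=0$, then $\nu\to1$ and we take $B=z_3^{m-k}$. If $\lambda=1$, then
$\nu\to2$. In this case we use \cite[Theorem~B]{PTgrowth}: the maximum of the
Bohnenblust--Hille ratio tends to $2$ whenever the number of variables is
asymptotic to the degree. It provides $B$ with $\|B\|_\infty=1$ and
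$\|B\|_{\ell_{q_{m-k}}}\to2$. By H\"older's inequality, replacing $q_{m-k}$ by
$q_m$ costs a factor of at most $N^{k/(2m(m-k))}=1+o(1)$.

Set $F:=z_2^kA(z_1/z_2)B\in\cP$. The two factors involve disjoint sets of
variables, and $\|A\|_{\ell_q}\ge a'$. Hence
\[
 |F|\le|A(\zeta)|,\qquad\|F\|_2\le a',\qquad\|F\|_{\ell_q}\ge(a'-o(1))\nu.
\]
Take $\cE$ from Lemma~\ref{lem:noise} with $0<\varepsilon<\min(h-|A|)$, and
let $\cA:=F+L^{-1/2}T\cE$. By \eqref{eq:variance}, for large $m$ every
$P\in\cA$ satisfies $|P|\le|A|+b_T+\varepsilon\le1$. Moreover,
$\|P-F\|_2=O(L^{-1/2})$. Thus \eqref{eq:norms} gives
\[
 R_m(P)\ge(a'-o(1))\nu>t_m,\qquad\|P\|_2\le a'+o(1),
\]
uniformly on $\cA$. Since $\vr(\cA)\ge(1-o(1))L^{-1/2}(\det T_f)^{1/(2N)}$,
the result follows from Lemma~\ref{lem:cones}(i) on letting $a'\downarrow a$.
\end{proof}

The constant functions $f=s^2$ with $s\uparrow1-a$ show that, in both regimes,
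\begin{equation}\label{eq:constant}
 \liminf\sqrt L\,\Theta(t_m)\ge\frac{1-a}a
 \qquad\text{whenever }t_m/\nu\to a\in(0,1).
\end{equation}

\section{Proof of Theorem A}

\begin{proof}
Here $\nu\to2$ and $L\sim\frac12m\log m$. Put $a:=t/2$. Part (ii) follows from
\eqref{eq:constant} and Proposition~\ref{prop:upper}. It implies (i), because
$\Psi(a)=1-a$ for $a\ge a_*$.

For (iii) we have $a<1/4$, so we may fix $\beta$ with $1/4<\beta<1/(16a)$. For
small $\delta>0$, set
\[
 s:=(1-a)(1+\beta\delta^2),\qquad
 f(\zeta):=s^2\bigl(1+\delta(\zeta+\overline\zeta)\bigr).
\]
Then $f>0$ and $f_{1/2}=s^2(1+\delta\re\zeta)<1$. Since
$\int\sqrt{1+\delta\re\zeta}=1-\delta^2/16+O(\delta^3)$,
\begin{align*}
 \bigl\|1-\sqrt{f_{1/2}}\bigr\|_2^2
 &=(1-s)^2+\frac{s\delta^2}8+O(\delta^3)\\
 &=a^2+(1-a)\Bigl(\frac18-2a\beta\Bigr)\delta^2+O(\delta^3)>a^2
\end{align*}
when $\delta$ is small enough.

Write $T_f=s^2(I+\delta S)$, where $S:=T_{\zeta+\overline\zeta}$. In the
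monomial basis, $S$ has zero diagonal, $2N_{m-1,n}=(1+o(1))N$ entries equal to
$1$, and no other nonzero entries. Hence $\tr S=0$ and $\tr S^2=(1+o(1))N$.
Also $S$ is self-adjoint and $\|S\|\le2$. Expanding the logarithm gives
\[
 \liminf\frac{\log\det T_f}{2N}
 \ge\log(1-a)+\Bigl(\beta-\frac14\Bigr)\delta^2-O(\delta^3)>\log(1-a)
\]
for small $\delta$. Proposition~\ref{prop:construction} now yields
$\liminf\sqrt L\,\Theta(t)>(1-a)/a$, which is (iii).
\end{proof}

\section{Proof of Theorem B}

\begin{proof}
Part (i) is contained in Proposition~\ref{prop:upper}. In (ii) we have
$\nu\to1$ and, for large $m$, $L=\frac n2\log n$. The upper bound again
follows from Proposition~\ref{prop:upper}. For $t\ge a_*$, the lower bound is
\eqref{eq:constant}.

Let $t<a_*$ and choose $(t/a_*)^2<\sigma<1$. Let $\phi$ equal $(1-a_*)^2$ on
an arc of $\TT$ of measure $\sigma$, and $1$ elsewhere. The Fej\'er means $f$
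of $\phi$ take values strictly between $(1-a_*)^2$ and $1$, and they converge
to $\phi$ almost everywhere. As their order increases,
\[
 \|1-\sqrt f\|_2\longrightarrow a_*\sqrt\sigma>t,\qquad
 \frac12\int\log f\longrightarrow\sigma\log(1-a_*)=-c_*a_*^2\sigma.
\]
Apply Proposition~\ref{prop:construction}, with $r=1$, and \eqref{eq:berezin}
to each mean of sufficiently high order. This gives
\[
 \liminf\sqrt L\,\Theta(t)\ge\frac{e^{-c_*a_*^2\sigma}}t.
\]
The right side tends to $\Psi(t)/t$ as $\sigma\downarrow(t/a_*)^2$.
\end{proof}

\section{Vanishing thresholds}

\subsection{Centers in arbitrary dimension}

When the threshold tends to zero, the center need not be extremal. It is
enough that its ratio be bounded below and that its coefficients be well
spread. We obtain such polynomials by nesting two copies of the
Fourier-matrix construction of Bohnenblust and Hille \cite{BH}. A related
chain, with random unitary matrices, is used in \cite[Section~7]{PTgrowth}.

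\begin{lemma}\label{lem:chain}
Let $n/m\to\lambda\in[0,\infty]$ and $\varepsilon>0$. For large $m$ there is
$F\in\cP$ with
\[
 \|F\|_2=1,\qquad\|F\|_{\ell_q}\ge(1-\varepsilon)\nu,\qquad
 \|F\|_\infty\le C_{\varepsilon,\lambda}\,\nu.
\]
\end{lemma}

\begin{proof}
If $\lambda=0$, take a monomial. Otherwise let $k,g,s$ be positive integers,
to be chosen, and write $m=kJ+l$ with $0\le l<k$. Let
$\mathcal S\subset\cM_{k,g}$ have $D$ elements. If $s>1$, we require all their
entries to be $0$ or $1$. Assume that $(gJ+l)s\le n$.

Let $U_j$ be the unitary Fourier matrix of order $j$. Form $gJ+l$ disjoint
groups of $s$ variables, and attach to a group $(x_1,\ldots,x_s)$ the matrix
$U_s\operatorname{diag}(x_1,\ldots,x_s)$. Name these matrices $Y_{j,i}$, for
$j\le J$ and $i\le g$, and $Y'_1,\ldots,Y'_l$. On $\CC^D\otimes\CC^s$ define
\[
 M_j:=(U_D\otimes I_s)\bigoplus_{\beta\in\mathcal S}
 Y_{j,1}^{\beta_1}\cdots Y_{j,g}^{\beta_g}.
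\]
Let $F$ be the sum of the entries in the first row of
$M_1\cdots M_J(I_D\otimes Y'_1\cdots Y'_l)$. This matrix is unitary on the
torus, so $\|F\|_\infty\le\sqrt{Ds}$.

The expansion of $F$ has one term for each choice of $J$ elements of
$\mathcal S$ and of one variable from each of the resulting $m$ matrix
factors. Each term has a coefficient of modulus $(D^Js^m)^{-1/2}$, and its
monomial determines all the choices. Therefore
\[
 \|F\|_2=1,\qquad\|F\|_{\ell_q}^2=D^{J/m}s.
\]
By \eqref{eq:norms} we have $\sqrt s\le\nu$, and so
$\|F\|_\infty\le\sqrt D\,\nu$. In the choices below, $k$ is large and fixed,
and $D$ does not depend on $m$.

If $0<\lambda<\infty$, take $s=1$, $g=\lfloor\lambda k\rfloor-1$ and
$\mathcal S=\cM_{k,g}$. There are enough variables for large $m$, and
$\|F\|_{\ell_q}^2\to N_{k,g}^{1/k}$. By \eqref{eq:nu-limit}, this number tends
to $\lim\nu^2$ as $k\to\infty$.

If $\lambda=\infty$, take $g=k^2$, let $\mathcal S$ consist of all
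$\binom{k^2}k$ admissible multiindices, and put
$s=\lfloor n/(gJ+l)\rfloor\sim n/(km)$. By \eqref{eq:scales},
\[
 \liminf\frac{\|F\|_{\ell_q}^2}{\nu^2}\ge\frac1{ek}\binom{k^2}k^{1/k},
\]
and the right side tends to $1$ as $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem C}

\begin{proof}
Write $t=t_m$. After passing to a subsequence, one of two cases occurs.

\smallskip
\noindent\textbf{Case 1: $n$ is constant.}
We must show that $\Theta(t)\to1$. Here $e^H=O(N)$. Lemma~\ref{lem:envelope},
with $T=I$, $\delta=1$ and $u=1/(5t)\to\infty$, gives
$\Prob\{\|G\|_\infty\le2u\}=e^{-o(N)}$. By \eqref{eq:bulk}, the probability is
still $e^{-o(N)}$ if we also require $\|G\|_2\ge1/2$. On that event
$R_m(G)\ge1/(4u)>t$.

\smallskip
\noindent\textbf{Case 2: $n\to\infty$ and $n/m\to\lambda\in[0,\infty]$.}
Put $\tau:=\nu/\sqrt L$. Lemma~\ref{lem:cones}(ii) with $b=0$, Urysohn's
inequality and \eqref{eq:width} give $\Theta(t)\le(1+o(1))\tau/t$. Since
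$\Theta\le1$, the upper bound follows.

By \eqref{eq:scales}, $\tau\to0$. As $\Theta$ is nonincreasing, in the lower
bound we may replace $t$ by $\max\{t,\tau\}$, and so assume $t\ge\tau$. Fix
$0<\varepsilon<1/3$. Take $F$ from Lemma~\ref{lem:chain}, and then $\cE$ from
Lemma~\ref{lem:noise} with $T=I$. Put
\[
 \rho:=(1+3\varepsilon)\frac t\tau,\qquad\sigma:=\sqrt{\rho^2-1}.
\]
Since $\sigma\|F\|_\infty=O(t\sqrt L)=o(\sqrt L)$, every $Q\in\cE$ satisfies
\begin{gather*}
 \|\sigma F+Q\|_\infty\le(1+\varepsilon+o(1))\sqrt L,\\
 \|\sigma F+Q\|_2^2\le\sigma^2+2\sigma\varepsilon+(1+\varepsilon)^2
 \le(1+4\varepsilon)\rho^2.
\end{gather*}
For complex numbers $x,x'$ and $q\le2$, the parallelogram law implies
$|x+x'|^q+|x-x'|^q\ge2^{q-1}(|x|^q+|x'|^q)$. Summing over the coefficients and
using $\sigma^q+1\ge\rho^q$, we find
\[
 \max_\pm\|\sigma F\pm Q\|_{\ell_q}\ge2^{1-2/q}(1-\varepsilon)\nu\rho.
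\]
Now $q\to2$ and $(1-\varepsilon)(1+3\varepsilon)>1+\varepsilon$. Hence, for
large $m$, at least one of $\sigma F\pm Q$ has ratio greater than $t$. Because
$\cE=-\cE$, the ratio exceeds $t$ on at least half of the volume of
$\sigma F+\cE$. Lemma~\ref{lem:cones}(i) gives
\[
 \Theta(t)\ge\frac{1-o(1)}{(1+3\varepsilon)\sqrt{1+4\varepsilon}}\cdot\frac\tau t.
\]
Let $\varepsilon\downarrow0$.
\end{proof}

\section{Proof of Theorem D}

\begin{proof}
Put $t:=y\nu/\sqrt H$ and $I_m:=-\log\mu_{m,n}\{R_m>t\}$. By
\eqref{eq:scales}, we have $t\to0$, $n=o(H)$ and $\log N=O(H)$. Fix
$0<\varepsilon<\min\{1/3,y-1\}$.

We first bound $I_m$ from above. On the Euclidean ball with center $z_1^m$ and
radius $1/(2\sqrt N)$, we have $1/2\le\|P\|_2\le\|P\|_\infty\le3/2$, and hence
$R_m\ge1/3$. For large $m$, Lemma~\ref{lem:cones}(i) gives
\begin{equation}\label{eq:trivial}
 I_m\le N\log(9N).
\end{equation}
Next let $u:=(1-3\varepsilon)\sqrt H/y$ and
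$\xi:=(C/\varepsilon)^ne^{H-u^2}$. By Lemma~\ref{lem:envelope}, the event
$\|G\|_\infty\le(1+\varepsilon)u$ has probability at least $e^{-\xi}$.
Together with \eqref{eq:bulk}, it implies $R_m(G)>t$. Thus
$e^{-I_m}\ge e^{-\xi}-e^{-c_\varepsilon N}$. If $\xi\le N/\log N$, this gives
$I_m\le2\xi$ for large $m$. Otherwise we use \eqref{eq:trivial}. In both cases
$I_m\le2\min\{\xi,N\}\log^2(9N)$, and therefore
\begin{equation}\label{eq:D-upper}
 \log I_m\le(1+o(1))
 \min\Bigl\{\Bigl(1-\frac{(1-3\varepsilon)^2}{y^2}\Bigr)H,\ \log N\Bigr\}.
\end{equation}

For the opposite bound, let $\gamma_0:=\Prob\{\|G\|_\infty\le\sqrt H/y\}$. The
events $\{R_m(G)>t\}$ and $\{\|G\|_2\le1\}$ are independent, and the
probability of the second tends to $1/2$. By \eqref{eq:norms}, together they
imply $\|G\|_\infty\le\sqrt H/y$. Hence $I_m\ge\log(1/\gamma_0)-\log3$ for
large $m$.

Let $G'$ be given by Talagrand's inequality, so that
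$\|G'\|_\infty\le\sqrt H/y$. Define $W$ by \eqref{eq:W}, now with $\omega=1$
and $u:=(1+\varepsilon)\sqrt H/y$. By \eqref{eq:W-moments},
\[
 \E\re\langle G-G',\Pi W\rangle\ge1-\frac{\sqrt H}y\,w_u
 \ge\frac\varepsilon{1+\varepsilon}.
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:transport}
 \log\frac1{\gamma_0}\ge\frac{c_\varepsilon N}{\E\|\Pi W\|_2^2}.
\end{equation}
After passing to a subsequence, there are two cases.

\smallskip
\noindent\textbf{Case 1: $\log n/\log m\to0$.}
Then $L=o(H)$, so $\log N\sim H$ by \eqref{eq:scales}. Also
$\E\|\Pi W\|_2^2\le Ce^{u^2}$ by \eqref{eq:W-moments}.

\smallskip
\noindent\textbf{Case 2: $\log n/\log m$ is bounded away from zero.}
Then $n\to\infty$, and $H$ and $L$ are comparable. Since $\Pi W=G+Z_1$,
Proposition~\ref{prop:peaks} gives
$\E\|\Pi W\|_2^2\le3+2e^{u^2-L+o(H)}$.

\smallskip
In either case, \eqref{eq:transport} and \eqref{eq:scales} yield
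\[
 \log I_m\ge(1-o(1))
 \min\Bigl\{\Bigl(1-\frac{(1+\varepsilon)^2}{y^2}\Bigr)H,\ \log N\Bigr\}.
\]
Combine this with \eqref{eq:D-upper} and let $\varepsilon\downarrow0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB}
A.~Barvinok and G.~Blekherman, \emph{Convex geometry of orbits},
Combinatorial and Computational Geometry, Math. Sci. Res. Inst. Publ.,
vol.~52, Cambridge University Press, 2005, 51--77.

\bibitem{BPS}
F.~Bayart, D.~Pellegrino, and J.~B.~Seoane-Sep\'ulveda,
\emph{The Bohr radius of the $n$-dimensional polydisk is equivalent to
$\sqrt{(\log n)/n}$}, Adv. Math. \textbf{264} (2014), 726--746.

\bibitem{Berezin}
F.~A.~Berezin, \emph{Covariant and contravariant symbols of operators},
Math. USSR-Izv. \textbf{6} (1972), 1117--1151.

\bibitem{BH}
H.~F.~Bohnenblust and E.~Hille,
\emph{On the absolute convergence of Dirichlet series},
Ann. of Math. (2) \textbf{32} (1931), 600--622.

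\bibitem{Bussgang}
J.~J.~Bussgang, \emph{Crosscorrelation functions of amplitude-distorted
Gaussian signals}, Technical Report 216, Research Laboratory of Electronics,
MIT, 1952.

\bibitem{DFOOS}
A.~Defant, L.~Frerick, J.~Ortega-Cerd\`a, M.~Ouna\"ies, and K.~Seip,
\emph{The Bohnenblust--Hille inequality for homogeneous polynomials is
hypercontractive}, Ann. of Math. (2) \textbf{174} (2011), 485--497.

\bibitem{DP}
A.~Defant and C.~Prengel,
\emph{Volume estimates in spaces of homogeneous polynomials},
Math. Z. \textbf{261} (2009), 909--932.

\bibitem{Gluskin}
E.~D.~Gluskin, \emph{Extremal properties of orthogonal parallelepipeds and
their applications to the geometry of Banach spaces},
Math. USSR-Sb. \textbf{64} (1989), 85--96.

\bibitem{KT}
B.~S.~Kashin and V.~N.~Temlyakov,
\emph{The volume estimates and their applications},
East J. Approx. \textbf{9} (2003), 469--485.

\bibitem{Lieb}
E.~H.~Lieb, \emph{The classical limit of quantum spin systems},
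Comm. Math. Phys. \textbf{31} (1973), 327--340.

\bibitem{PTgrowth}
D.~M.~Pellegrino and E.~V.~Teixeira, \emph{Polynomial growth of complex
polynomial Bohnenblust--Hille constants}, preprint, 2026, arXiv:2608.16584.

\bibitem{PTtypical}
D.~M.~Pellegrino and E.~V.~Teixeira, \emph{Typical Bohnenblust--Hille ratios},
preprint, 2026, arXiv:2609.31779.

\bibitem{PTrigid}
D.~M.~Pellegrino and E.~V.~Teixeira, \emph{Rigidity of exact contractivity in
the complex polynomial Bohnenblust--Hille inequality}, preprint, 2026,
arXiv:2610.36887.

\bibitem{Pisier}
G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry},
Cambridge Tracts in Mathematics, vol.~94, Cambridge University Press, 1989.

\bibitem{Plackett}
R.~L.~Plackett, \emph{A reduction formula for normal multivariate integrals},
Biometrika \textbf{41} (1954), 351--360.

\bibitem{Sidak}
Z.~\v Sid\'ak, \emph{Rectangular confidence regions for the means of
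multivariate normal distributions},
J. Amer. Statist. Assoc. \textbf{62} (1967), 626--633.

\bibitem{TalBalls}
M.~Talagrand, \emph{New Gaussian estimates for enlarged balls},
Geom. Funct. Anal. \textbf{3} (1993), 502--526.

\bibitem{TalTransport}
M.~Talagrand, \emph{Transportation cost for Gaussian and other product
measures}, Geom. Funct. Anal. \textbf{6} (1996), 587--600.

\end{thebibliography}
\end{document}
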